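# A Short Derivation of the Standard Error of Covariate-Adjusted Cohen's $d$

Claude

*Autonomous unpublished manuscript*

### Abstract

In a randomized trial, a joint model for the outcome and a baseline covariate can sharpen the estimate of a treatment effect while leaving its marginal meaning intact. Wüthrich and Hothorn (2026) quantified this gain for Cohen's $d$ when the covariate may be both prognostic and predictive. They inverted a seven-parameter Fisher information matrix by blocks and concluded that adjustment cannot increase the asymptotic variance.

We obtain their formula without evaluating any entry of that matrix. Once the covariate mean is allowed to differ between arms, the model splits into two ordinary regressions. The adjusted variance is then the variance of the usual Cohen's $d$ minus the part explained by baseline imbalance, so two variances and one covariance suffice.

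The argument also shows that one hypothesis needs care. The formula holds for the likelihood from which it was originally derived, where the covariate variance depends on the arm. It fails in general if the covariate has the same distribution in both arms, as the original statement is worded. We derive the correct formula for that model too. In both models adjustment never loses precision, and it strictly gains precision unless the two arm-specific correlations sum to zero.

*Keywords:* covariate adjustment, standardized mean difference, prognostic covariate, predictive covariate, constrained maximum likelihood, randomized trial.

## 1. Introduction

Anyone planning a randomized trial wants to know how many patients a baseline covariate can save. For Cohen's $d$, the mean difference divided by the outcome standard deviation, the answer cannot be read directly from a regression on the covariate, because standardizing by the residual standard deviation changes the estimand. Nonparanormal adjusted marginal inference avoids this by placing the *marginal* effect inside a joint model for outcome and covariates (Dandl and Hothorn 2026). Wüthrich and Hothorn (2026), hereafter WH, let the dependence in this model vary with treatment, so that a covariate may be *predictive* as well as *prognostic*. Their main theoretical result is a closed-form standard error for Cohen's $d$ (their Lemma 4, which contains their Lemmas 1–3), with the consequence that adjustment never loses precision.

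Such questions have been approached from two directions. One starts from the joint likelihood. WH compute the expected Hessian in seven parameters, eliminate a $4\times4$ nuisance block, invert the resulting $3\times3$ Schur complement, and change coordinates. We know of no other proof of their formula. The later work of Wüthrich, Baillie, and Dandl (2026) concerns randomization tests.

The other direction starts from the unadjusted estimator and subtracts a term that has mean zero under randomization. This is well understood for the unstandardized mean difference (Yang and Tsiatis 2001; Tsiatis, Davidian, Zhang, and Lu 2008), and is related to joint models that constrain the baseline means to be equal (Liang and Zeger 2000). It makes the gain transparent, but does not by itself identify the maximum likelihood variance in a given parametric model.

We connect the two with a classical device: fit a larger model whose estimates are explicit, then correct for the added parameters. The idea comes from Cox and Wermuth (1990) and the theory of constrained maximum likelihood (Aitchison and Silvey 1958). Fitting a bivariate normal likelihood as two regressions goes back at least to Anderson (1957). Our contribution is to (i) observe that one added parameter makes the WH model explicitly solvable, (ii) read off their formula and their inequality from the same line, and (iii) correct the formula for a covariate whose distribution is the same in both arms.

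Section 2 illustrates the calculation, Section 3 states the models and results, and Section 4 discusses their scope. The proofs are in Appendix A, and further consequences are in Appendix B.

## 2. Motivating example

Take $N$ patients per arm, an outcome with unit variance, and no marginal treatment effect. Let the covariate be uncorrelated with the outcome under control and have correlation $-1/\sqrt2$ with it under treatment. The difference in outcome means has variance $2/N$. Subtracting the best multiple of the difference in covariate means removes the squared covariance of the two differences divided by the variance of the second.

If the covariate has variance $1$ under control and $2$ under treatment, what remains is

$$
\frac1N\Big(2-\frac{1}{3}\Big)=\frac{5}{3N},
$$

which is the value of the WH formula. If the covariate has variance $1$ in both arms, what remains is

$$
\frac1N\Big(2-\frac{1/2}{2}\Big)=\frac{7}{4N}.
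$$

Lemmas 2 and 3 below show that these are the asymptotic maximum likelihood variances in the two corresponding models.

## 3. Methods

### 3.1. Marginal model

Let $(Y_w,X_w)$ be the outcome and covariate of a patient in arm $w\in\{0,1\}$. Each arm has $N$ patients, and all patients are independent. The outcome follows

$$
Y_w=\mu+\sigma(\tau w+U_w),\qquad U_w\sim\mathcal N(0,1),\quad \sigma>0, \tag{1}
$$

so $\tau$ is the marginal Cohen's $d$. As in WH, the squared standard error is the $(\tau,\tau)$ entry of the inverse expected Fisher information of the sample, with all parameters unknown.

### 3.2. Joint models

Let $\lambda$ be the prognostic and $\gamma$ the predictive parameter, and put $\lambda_w=\lambda+w\gamma$. Let $E_w\sim\mathcal N(0,1)$ be independent of $U_w$. The covariate is $X_w=\nu+\kappa V_w$ with $\kappa>0$, where either

$$
V_w=E_w-\lambda_wU_w \qquad\text{(unit Cholesky model)} \tag{2}
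$$

or

$$
V_w=\frac{E_w-\lambda_wU_w}{\sqrt{1+\lambda_w^2}} \qquad\text{(unit variance model).} \tag{3}
$$

These are the two normalizations in Section 2 of Hothorn (2024). Both have seven parameters and give the outcome–covariate correlation $\rho_w=-\lambda_w/\sqrt{1+\lambda_w^2}$.

Model (2) is the likelihood used in Appendix A of WH, with their $\vartheta_{12}=1/\sigma$, $\vartheta_{21}=-\nu/\kappa$ and $\vartheta_{22}=1/\kappa$. Their treatment coding there differs by a shift of the intercept and the sign of $\tau$, neither of which affects the standard error. Model (3) is the one described in the wording of their Lemma 4.

WH regard the two as the same likelihood. This is so when $\gamma$ is fixed at zero, since the denominator in (3) can then be absorbed into $\kappa$. In general they differ: $\operatorname{Var}(X_w)$ is $\kappa^2(1+\lambda_w^2)$ in (2) and $\kappa^2$ in (3). We therefore treat both.

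### 3.3. Standard errors

The following statements hold for all real $\tau,\lambda,\gamma$. The first is classical, and the second is the main result of WH.

**Lemma 1** (Hedges and Olkin 1985). *Unadjusted analysis.*

*In model (1),*
$$
N\,\mathrm{SE}^2=2+\frac{\tau^2}{4}.
$$

**Lemma 2** (Wüthrich and Hothorn 2026). *Prognostic and predictive adjustment in the unit Cholesky model.*

*In the joint model given by (1) and (2),*
$$
N\,\mathrm{SE}^2
=2+\frac{\tau^2}{4}-\frac{(\lambda_0+\lambda_1)^2}{2+\lambda_0^2+\lambda_1^2}
=\frac{\tau^2}{4}+\frac{\gamma^2+4}{2\lambda^2+2\lambda\gamma+\gamma^2+2}. \tag{4}
$$

**Lemma 3.** *Prognostic and predictive adjustment in the unit variance model.*

*In the joint model given by (1) and (3),*
$$
N\,\mathrm{SE}^2
=2+\frac{\tau^2}{4}-\frac{(\rho_0+\rho_1)^2}{2}
-\frac{\tau^2}{4}\,\frac{(\rho_1^2-\rho_0^2)^2}{4-(\rho_0^2+\rho_1^2)^2}. \tag{5}
$$

Each adjusted variance is the unadjusted one minus nonnegative terms. These terms vanish in (4) exactly when $\lambda_0+\lambda_1=0$, and in (5) exactly when $\rho_0+\rho_1=0$. The two conditions agree because $t\mapsto t/\sqrt{1+t^2}$ is odd and strictly increasing. Hence, **in both models, the adjusted standard error is at most the unadjusted one, with equality if and only if $\lambda=-\gamma/2$.**

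At $(\tau,\lambda,\gamma)=(0,0,1)$, formula (4) gives $5/3$ and formula (5) gives $7/4$. Lemmas 3 and 4 of WH are therefore false if read as statements about model (3). They must be read as statements about model (2), or replaced by (5).

## 4. Discussion

In the unit Cholesky model, the whole gain from adjustment comes from one fact: the covariate has the same mean in both arms. Without that constraint, the maximum likelihood estimate of $\tau$ is exactly the unadjusted one. This is why three moments can replace the information matrix, and why the term $\tau^2/4$ is untouched by adjustment.

Randomization also makes the covariate variance equal across arms, so (5) is the formula suited to trial planning. At $\tau=0$ it reduces to the known variance of analysis of covariance with an interaction (Yang and Tsiatis 2001). Its last term is an additional gain from estimating $\sigma$ more precisely. The central conclusion of WH is unaffected by the correction.

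Like the original result, ours is asymptotic and assumes a correctly specified normal model. We make no claim about closed forms for log-odds or log-hazard ratios.

## References

Aitchison J, Silvey SD (1958). "Maximum-Likelihood Estimation of Parameters Subject to Restraints." *The Annals of Mathematical Statistics*, 29(3), 813–828.

Anderson TW (1957). "Maximum Likelihood Estimates for a Multivariate Normal Distribution when Some Observations Are Missing." *Journal of the American Statistical Association*, 52, 200–203.

Cox DR, Wermuth N (1990). "An Approximation to Maximum Likelihood Estimates in Reduced Models." *Biometrika*, 77(4), 747–761.

Dandl S, Hothorn T (2026). "Nonparanormal Adjusted Marginal Inference." Preprint version arXiv:2503.01657.

Hedges LV, Olkin I (1985). *Statistical Methods for Meta-Analysis*. Academic Press.

Hothorn T (2024). "On Nonparanormal Likelihoods." arXiv:2408.17346.

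Liang KY, Zeger SL (2000). "Longitudinal Data Analysis of Continuous and Discrete Responses for Pre-Post Designs." *Sankhyā B*, 62, 134–148.

Tsiatis AA, Davidian M, Zhang M, Lu X (2008). "Covariate Adjustment for Two-Sample Treatment Comparisons in Randomized Clinical Trials: A Principled yet Flexible Approach." *Statistics in Medicine*, 27, 4658–4677.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.

Wüthrich L, Baillie M, Dandl S (2026). "Randomization-Based Nonparanormal Adjusted Marginal Inference." arXiv:2611.22542.

Wüthrich L, Hothorn T (2026). "Joint Estimation of Marginal and Heterogeneous Treatment Effects." arXiv:2605.23691.

Yang L, Tsiatis AA (2001). "Efficiency Study of Estimators for a Treatment Effect in a Pretest–Posttest Trial." *The American Statistician*, 55(4), 314–321.

## A. Proof of Lemmas

Pair the $i$th patients of the two arms, so that the data are $N$ independent copies of $(Y_0,X_0,Y_1,X_1)$. A bar denotes an average over these copies, and $\doteq$ denotes equality up to $o_p(N^{-1/2})$.

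We use the textbook limit theorem for maximum likelihood (van der Vaart 1998, Theorem 5.39) in the following form. Suppose the mean and positive definite covariance matrix of a normal vector depend smoothly, with injective derivative, on a parameter in an open set. Then $\sqrt N$ times the error of a consistent maximum likelihood estimator tends in law to $\mathcal N(0,I^{-1})$, where $I$ is the information per copy. The hypotheses hold below, since the parameters are smooth functions of the first two moments and the estimators are consistent by the law of large numbers.

Now let a model with parameter $\theta$, of which $\tau$ is a coordinate, be the part $\eta=0$ of a larger model with information $I$. Let $(Z_\theta,Z_\eta)\sim\mathcal N(0,I^{-1})$. Its density is proportional to $\exp(-z^\top Iz/2)$, so $Z_\theta$ given $Z_\eta$ has covariance $(I_{\theta\theta})^{-1}$. The block $I_{\theta\theta}$ is the information of the smaller model, and therefore in that model

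$$
N\,\mathrm{SE}^2=\operatorname{Var}(Z_\tau\mid Z_\eta). \tag{6}
$$

By the limit theorem, $(Z_\tau,Z_\eta)$ is the limit in law, at $\eta=0$, of $\sqrt N(\tilde\tau-\tau,\tilde\eta)$, where tildes denote estimates in the larger model.

### Lemmas 1 and 2

Enlarge model (2) to $X_w=\nu+\eta w+\kappa V_w$. Then

$$
Y_w\sim\mathcal N(\mu+\sigma\tau w,\ \sigma^2),\qquad
X_w\mid Y_w\sim\mathcal N(a_w+b_wY_w,\ \kappa^2),
$$

with $b_w=-\kappa\lambda_w/\sigma$ and $a_w=\nu+\eta w-b_w(\mu+\sigma\tau w)$. For fixed $(\mu,\sigma,\tau,\kappa)$, the map $(\nu,\eta,\lambda,\gamma)\mapsto(a_0,a_1,b_0,b_1)$ is a bijection of $\mathbb R^4$. The two regressions thus have unrelated parameters and are fitted separately by least squares.

The first fit is the unadjusted analysis. It has fitted means $\bar Y_w$ and pooled variance $\tilde\sigma^2$, with divisor $2N$. In the second, each fitted line passes through $(\bar Y_w,\bar X_w)$, so $\tilde\nu+\tilde\eta w=\bar X_w$. Thus

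$$
\tilde\tau=\frac{\bar Y_1-\bar Y_0}{\tilde\sigma},\qquad \tilde\eta=\bar X_1-\bar X_0 .
$$

We have $\tilde\tau=(\tau+\bar U_1-\bar U_0)\,\sigma/\tilde\sigma$ and $\tilde\sigma^2/\sigma^2\doteq\tfrac12\big(\overline{U_0^2}+\overline{U_1^2}\big)$. At $\eta=0$, the delta method therefore gives $\tilde\tau-\tau\doteq\bar T$, while $\tilde\eta=\kappa\bar D$, where

$$
T=U_1-U_0-\frac\tau4\,(U_0^2+U_1^2-2),\qquad D=V_1-V_0. \tag{7}
$$

The arms are independent, $\operatorname{Var}(U_w^2)=2$, and third moments of centered jointly normal variables vanish. Hence

$$
\operatorname{Var}(T)=2+\frac{\tau^2}4,\qquad
\operatorname{Var}(D)=2+\lambda_0^2+\lambda_1^2,\qquad
\operatorname{Cov}(T,D)=-(\lambda_0+\lambda_1).
$$

The first identity proves Lemma 1. By (6) and the central limit theorem,

$$
N\,\mathrm{SE}^2=\operatorname{Var}(T)-\frac{\operatorname{Cov}(T,D)^2}{\operatorname{Var}(D)},
$$

which is the first form of (4). The second follows from $2(\lambda_0^2+\lambda_1^2)-(\lambda_0+\lambda_1)^2=\gamma^2$. ∎

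### Lemma 3

Enlarge model (3) to two unrestricted bivariate normal distributions. As coordinates take $\mu=\mathbb E Y_0$, $\nu=\mathbb E X_0$, $\kappa^2=\operatorname{Var}X_0$, the two correlations, and

$$
\sigma^2=\frac{\operatorname{Var}Y_0+\operatorname{Var}Y_1}2,\qquad
\tau=\frac{\mathbb EY_1-\mathbb EY_0}{\sigma},
$$

$$
\eta=\Big(\mathbb EX_1-\mathbb EX_0,\ \log\frac{\operatorname{Var}Y_1}{\operatorname{Var}Y_0},\ \log\frac{\operatorname{Var}X_1}{\operatorname{Var}X_0}\Big).
$$

Model (3) is the part $\eta=0$. The estimates in the larger model are obtained by inserting sample moments, so $\tilde\tau$ is the same statistic as before. At $\eta=0$, with $T$ and $D$ defined by (7),

$$
\tilde\tau-\tau\doteq\bar T,\qquad
\tilde\eta\doteq(\kappa\bar D,\bar P,\bar Q),\qquad
P=U_1^2-U_0^2,\quad Q=V_1^2-V_0^2 .
$$

By (6), we need the residual variance of $T$ after linear regression on $D,P,Q$.

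Put $s=\rho_0^2+\rho_1^2<2$ and $R=Q-sP/2$. Since $V_w=\rho_wU_w+\sqrt{1-\rho_w^2}\,E_w$, we have $\operatorname{Cov}(U_w^2,V_w^2)=2\rho_w^2$. Thus $\operatorname{Cov}(P,Q)=2s$, while $\operatorname{Var}P=\operatorname{Var}Q=4$. Third moments vanish, so $D,P,R$ are uncorrelated, with the following moments.

| | $D$ | $P$ | $R$ |
|---|---|---|---|
| Variance | $2$ | $4$ | $4-s^2$ |
| Covariance with $T$ | $\rho_0+\rho_1$ | $0$ | $-\tau(\rho_1^2-\rho_0^2)/2$ |

For each column, subtract the squared covariance divided by the variance from $\operatorname{Var}(T)=2+\tau^2/4$. The result is (5). ∎

## B. Theoretical properties of Lemmas

**Special cases.** For a purely prognostic covariate ($\gamma=0$), both (4) and (5) equal $\tau^2/4+2/(1+\lambda^2)$, which decreases in $|\lambda|$. This is Lemma 2 of WH, credited there to Dandl and Hothorn (2026).

For a purely predictive covariate ($\lambda=0$), formula (4) becomes $\tau^2/4+(\gamma^2+4)/(\gamma^2+2)$, their Lemma 3. With $r=\rho_1^2$, the reductions from the unadjusted value in models (2) and (3) are respectively

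$$
\frac{r}{2-r}\qquad\text{and}\qquad \frac r2+\frac{\tau^2r^2}{4(4-r^2)} .
$$

Both increase with $|\gamma|$.

**Size of the correction.** At $\tau=0$ and $\lambda=\gamma=0.5$, the largest dependence parameters in the software validation of WH, formulas (4) and (5) give $1.308$ and $1.334$. The standard errors then differ by only about 1%. The gap matters for a strongly predictive covariate. At $\tau=0.5$, $\lambda=0$ and $|\rho_1|=0.83$, the saving in sample size is about 25% in model (2) but about 17% in model (3).

**Prognostic and predictive parameters.** The appendix of WH also gives the joint asymptotic covariance of the estimates of $(\lambda,\gamma,\tau)$ in model (2). It is not needed for the lemmas, but follows from the same two regressions. The least squares slopes satisfy $\tilde b_w-b_w\doteq(\kappa/\sigma)\,\overline{U_wE_w}$, and $\tilde\kappa^2/\kappa^2\doteq\tfrac12\big(\overline{E_0^2}+\overline{E_1^2}\big)$. Since $\tilde\lambda_w=-\tilde b_w\tilde\sigma/\tilde\kappa$,

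$$
\tilde\lambda_w-\lambda_w\doteq-\overline{U_wE_w}+\lambda_w\bar H,\qquad
H=\tfrac14\,(U_0^2+U_1^2-E_0^2-E_1^2).
$$

The products $U_wE_w$ have unit variance and are uncorrelated with each other and with $H,T,D$. Also $\operatorname{Var}H=1/2$, $\operatorname{Cov}(H,T)=-\tau/4$ and $\operatorname{Cov}(H,D)=0$. Conditioning on $Z_\eta$ therefore changes only the variance of $Z_\tau$, and the covariance matrix is

$$
\frac1N
\begin{pmatrix}
1+\lambda^2/2 & \lambda\gamma/2-1 & -\lambda\tau/4\\
\lambda\gamma/2-1 & 2+\gamma^2/2 & -\gamma\tau/4\\
-\lambda\tau/4 & -\gamma\tau/4 & v
\end{pmatrix},
$$

where $v$ is given by (4). This agrees with WH. The $(\gamma,\tau)$ entry vanishes at $\gamma=0$, and the $(\lambda,\tau)$ entry vanishes at $\lambda=0$. By (6), the two special cases of (4) thus hold whether the vanishing parameter is estimated or fixed at zero.
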